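\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\pen}{\operatorname{pen}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Dimension-Free PAC-Bayes Bounds for Singular Models via Bergman Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real log canonical threshold $\lambda$ of a singular model can be far smaller than its number $d$ of parameters. However, the known risk bounds for Gibbs posteriors in terms of $\lambda$ have a remainder that is either unspecified or at least of order $d$, so they give no guarantee when $d\gg n$. We remove this remainder for every model that is an entire function of its parameters, by giving the weights a complex Gaussian prior. For every data set and every real parameter $\theta$, the free energy then exceeds the scaled training loss of $\theta$ by at most
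\[
2\lambda(\theta)\log_+(CnS)+\|\theta\|^2/(2s^2)+1 .
\]
Here $s$ is the prior scale, $S$ is the mean squared change of the output under a perturbation drawn from the prior, and $C$ depends only on the loss and the learning rate. Polynomial networks of fixed depth therefore have excess risk $\mathcal O(\lambda\log(nd)/n)$. The corresponding statement for real Gaussian priors is false: a quadratic model with $\lambda=1/2$ needs order $\sqrt d$ samples for every prior variance. We prove that it does hold for real matrix and tensor factorizations, up to a factor depending only on the number of factors.
\end{abstract}

\noindent{\it Keywords:} Bergman kernel, Free energy, Gibbs posterior, Overparameterized model, PAC-Bayes, Singular model

\section{Introduction}

A generalization bound for an overparameterized model has to be informative when the sample size $n$ is smaller than the number $d$ of parameters. Singular learning theory \citep{watanabe2009} offers a candidate replacement for $d$, the \emph{real log canonical threshold} (RLCT) $\lambda$. It is the coefficient of $\log n$ in the Bayesian free energy, and its local version is used to measure the complexity of trained networks \citep{lau2023}. But $\lambda$ is determined by an arbitrarily small neighborhood of the optimal parameters, and the theory concerns a fixed model as $n\to\infty$. It is not evident that such a quantity controls anything when $n\ll d$.

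\citet{wang2026} approached this question through PAC-Bayes inequalities. They bound the risk of a Gibbs posterior by a deterministic marginal-type integral, and deduce a bound of order $(\lambda\log n+C_0)/n$. Whether this bound applies to overparameterized models depends on the size of $C_0$. In general, $C_0$ is only known not to depend on $n$. For completion of a $d_1\times d_2$ matrix with latent dimension $H$, they follow the constants through a sequence of blow-ups and obtain a value of order $H^2(d_1+d_2)$ up to logarithms, which exceeds the number of parameters. Other results have a different scope. The evidence bounds of \citet{bhattacharya2020} concern integrals that are already in normal crossing form. \citet{tian2026} studies the leading constants for products of Gaussian matrices in the small-ball limit. \citet{muta2026} bound covering numbers by the local RLCT, in a small neighborhood of one minimizer and above a positive radius.

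We show that the RLCT controls the marginal-type integral \emph{at every sample size}, with an explicit remainder in which $d$ does not appear, once the prior gives the weights an imaginary part. The bound uses only the value of $\lambda$, the norm of the parameter, and the logarithm of one second moment. Any known upper bound on the RLCT at a parameter thus becomes a finite-sample guarantee, without revisiting the blow-ups that produced it. We obtain a free energy inequality that holds for every data set, and a PAC-Bayes oracle inequality. The first extends the bound of \citet{kakade2004} for generalized linear models to nonlinear models, with the RLCT in place of the dimension.

We then study what survives for real weights. With real Gaussian priors, the required sample size can be exponentially larger than with complex ones. For models that are affine in each of a fixed number of parameter blocks, however, the ordinary real Gaussian prior loses only a constant factor. This class contains the usual matrix and tensor factorizations and deep linear networks. In every entire model, some prior on the real parameters attains the bound, and the real parameters of small RLCT realize a function class of small metric entropy.

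The analytic mechanism comes from several complex variables. \citet{berndtsson2006} proved that Bergman kernels vary log-plurisubharmonically with the weight. The idea of combining this convexity with an asymptotic slope is due to \citet{berndtsson2016}. Sharp lower bounds on the volume of sublevel sets of negative plurisubharmonic functions, in terms of the complex threshold, were proved by \citet{guan2015} and \citet{guan2019}. \citet{klartag2018} has a related dimension-free bound for tubes around complex-analytic sets. Our Proposition~\ref{prop:key} is a variant of these volume bounds in which a mean square replaces the supremum. What we add is its use in learning theory, the observation that it absorbs the first-order part of the loss at no cost, and the positive and negative results for real weights.

\section{Preliminaries and Problem Formulation}

This section introduces the models and priors, the PAC-Bayes inequality that we use, and the RLCT. We write $\log_+x=\max\{\log x,0\}$. For a probability measure $\mu$ on the input space $\mathcal X$, the norm and inner product of the complex space $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$. Inner products are linear in their first argument.

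\subsection{Analytic models and Gaussian priors}

\begin{assumption}[Analytic model]\label{as:model}
There is an open set $\Omega$ with $\R^d\subset\Omega\subset\C^d$ such that $f_\theta(x)$ is holomorphic in $\theta\in\Omega$, measurable in $x$, real for real $\theta$, and bounded on $K\times\mathcal X$ for every compact $K\subset\Omega$.
\end{assumption}

This assumption is in force throughout. We put $f_\theta=0$ for $\theta\notin\Omega$, and call the model \emph{entire} if $\Omega=\C^d$.

Fix $s>0$. The \emph{real Gaussian prior} is $\gamma_\R=N(0,s^2I_d)$. The \emph{complex Gaussian prior} $\gamma$ is the law of $\xi+i\xi'$, where $\xi,\xi'\sim\gamma_\R$ are independent. Both have densities proportional to $\exp\{-\|\theta\|^2/(2s^2)\}$. A complex parameter predicts through $\Re f_\theta(x)$. The data and the predictions therefore remain real, and the same architecture is evaluated in complex arithmetic.

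\subsection{Gibbs posterior and PAC-Bayes generalization}

Let $\ell(a,y)\ge0$ be a loss, $h_\theta$ a real-valued predictor, $\varphi$ a prior and $\omega>0$ a learning rate. Given data $(X_i,Y_i)_{i\le n}$, put $R_n(\theta)=n^{-1}\sum_i\ell(h_\theta(X_i),Y_i)$. The Gibbs posterior and its free energy are
\[
\Pi_n(d\theta)\propto e^{-\omega nR_n(\theta)}\varphi(d\theta),
\qquad
F_n=-\log\int e^{-\omega nR_n(\theta)}\varphi(d\theta).
\]
For risk bounds, the data are i.i.d., $\mathbb P_X$ is the input distribution, and we impose the two-sided moment condition used by \citet{wang2026}.

\begin{assumption}[Bernstein-type condition]\label{as:bern}
There are a function $f^\star:\mathcal X\to[-B_0,B_0]$ and constants $L,b,\kappa>0$ with the following property. For every measurable $h:\mathcal X\to[-B_0,B_0]$, the excess loss $\ell_h=\ell(h(X),Y)-\ell(f^\star(X),Y)$ and its mean $R(h)$ satisfy
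\[
0\le R(h)\le\kappa\|h-f^\star\|_{\mathbb P_X}^2,
\qquad
\E e^{\omega(\ell_h-R(h))}\le e^{\omega^2LR(h)/2}\quad\text{for }|\omega|\le\tfrac1{2b}.
\]
\end{assumption}

For the squared loss with independent $\sigma^2$-sub-Gaussian noise, this holds with $\kappa=1$, $L=32B_0^2+4\sigma^2$ and $1/(2b)=\min\{3/(16B_0^2),1/(2\sigma^2)\}$ \citep[Lemma~3]{wang2026}. For the logistic loss, let $f^\star$ be the log odds and let $m_0=e^{B_0}/(1+e^{B_0})^2$. Then $|\ell_h|\le|h-f^\star|\le2B_0$ and $R(h)\ge\frac{m_0}2\|h-f^\star\|_{\mathbb P_X}^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the assumption holds with $\kappa=1/8$, $b=B_0$ and $L=4/m_0$.

Whenever Assumption~\ref{as:bern} is used, $h_\theta$ is $\Re f_\theta$ clipped to $[-B_0,B_0]$. We write $R(\theta)=R(h_\theta)$ and $\bar\omega=\min\{1/L,1/(2b)\}$. The next lemma is a version of the first inequality in Theorem~5 of \citet{wang2026}. Bounds of this kind go back to \citet{zhang2006} and \citet{catoni2007}.

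\begin{lemma}[PAC-Bayes inequality]\label{lem:pac}
Suppose Assumption~\ref{as:bern} holds, $\omega\le\bar\omega$ and $\delta\in(0,1)$. For any prior $\varphi$, with probability at least $1-\delta$,
\[
\int R\,d\Pi_n\le\frac2{\omega n}\Big[-\log\int e^{-\frac32\omega nR(\theta)}\varphi(d\theta)+2\log\frac2\delta\Big].
\]
\end{lemma}

\subsection{Real log canonical threshold}

For $\theta_0\in\R^d$, the local RLCT with respect to $\mu$ is
\[
\lambda(\theta_0)=\sup\big\{a>0:\ \theta\mapsto\|f_\theta-f_{\theta_0}\|_\mu^{-2a}\text{ is integrable near }\theta_0\text{ in }\R^d\big\},
\]
with $\sup\emptyset=0$. It is always computed in the original real model. Suppose $f^\star$ is realizable and $\mu=\mathbb P_X$. For the squared and logistic losses, the usual RLCT of the model is then the minimum of $\lambda(\theta^\star)$ over all $\theta^\star$ that realize $f^\star$, provided the parameter set contains a minimizing $\theta^\star$ in its interior.

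\section{Main Results}\label{sec:main}

For each $\theta_0\in\R^d$, choose a nonempty open convex set $\B\subset\C^d$ that is invariant under multiplication by unit complex numbers and satisfies $\theta_0+\B\subset\Omega$. For entire models we take $\B=\C^d$. The \emph{sensitivity} of the model at $\theta_0$ is
\[
S(\theta_0)=\E_{u\sim\gamma}\big[\|f_{\theta_0+u}-f_{\theta_0}\|_\mu^2\ \big|\ u\in\B\big].
\]
For $c,x\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi(c,x)=\inf_{0<v\le1}\Big\{vx+c\log\frac1v\Big\}\ \le\ 1+c\log_+x .
\end{equation}
This function is nondecreasing in both arguments, and equals $c\log(ex/c)$ for $x\ge c>0$. Our complexity term is
\begin{equation}\label{eq:pen}
\pen(\theta_0,t)=\Phi\big(2\lambda(\theta_0),\,tS(\theta_0)\big)+\frac{\|\theta_0\|^2}{2s^2}+\log\frac1{\gamma(\B)} .
\end{equation}
It is infinite if $S(\theta_0)$ is infinite. Its last term vanishes for entire models.

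\begin{theorem}[Dimension-free bound for the marginal-type integral]\label{thm:integral}
For every $\mu$, every $\theta_0\in\R^d$, every real-valued $a\in L^2(\mu)$ and every $t>0$,
\begin{equation}\label{eq:integral}
-\log\int\exp\Big\{-\Re\langle f_\theta-f_{\theta_0},a\rangle_\mu-t\|f_\theta-f_{\theta_0}\|_\mu^2\Big\}\,\gamma(d\theta)\le\pen(\theta_0,t).
\end{equation}
\end{theorem}

\begin{remark}
For an entire model, the usual PAC-Bayes argument shifts the prior to $\theta_0$ and gives the bound $tS+\|\theta_0\|^2/(2s^2)$. The theorem replaces $tS$ by $2\lambda\log(etS/(2\lambda))$ as soon as $tS\ge2\lambda$. This is essentially sharp. Let $f_\theta=\sum_{j\le d}\theta_je_j$ with real orthonormal $e_j$, so that $2\lambda=d$ and $S=2s^2d$. For $a=0$, the left side of \eqref{eq:integral} equals
\[
2\lambda\log\Big(1+\frac{tS}{2\lambda}\Big)+\frac{t\|\theta_0\|^2}{1+2s^2t}.
\]
As $t\to\infty$, the difference between the two sides tends to $2\lambda$. The coefficient of $\log t$ is $2\lambda$ because each complex weight has two real coordinates.
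\end{remark}

\begin{remark}\label{rem:c}
The proof replaces the integral by the minimum of $\int|g|^2e^{-t\|f_\theta-f_{\theta_0}\|_\mu^2}d\gamma$ over holomorphic $g$ with $g(\theta_0)=1$. The negative logarithm of this minimum is convex in $\log t$. Its slope is a scale-dependent learning coefficient, which for a linear model is the effective dimension. Resolution of singularities shows that the limiting slope is at most $2\lambda$, and convexity then bounds the slope at every scale. This is why no constant from the resolution survives.

The proof also shows that $2\lambda$ can be replaced in \eqref{eq:pen} by the complex threshold $c\le2\lambda$ of Appendix~\ref{app:A}. That threshold never exceeds the dimension of the linear span of the model.
\end{remark}

The right side of \eqref{eq:integral} does not depend on $a$. We may therefore take $a$ to be the vector of loss derivatives on an arbitrary data set.

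\begin{theorem}[Free energy bound for every data set]\label{thm:free}
Suppose that $\ell(a',y)\le\ell(a,y)+\partial_a\ell(a,y)(a'-a)+\kappa(a'-a)^2$ for all $a,a',y$. Let $h_\theta=\Re f_\theta$ and $\varphi=\gamma$. For every $n$, every data set and every $\omega>0$,
\[
F_n\le\inf_{\theta_0\in\R^d}\big\{\omega nR_n(\theta_0)+\pen(\theta_0,\omega\kappa n)\big\},
\]
where $\mu$ is the empirical distribution of the inputs. In particular, for an entire model,
\[
F_n\le\inf_{\theta_0\in\R^d}\Big\{\omega nR_n(\theta_0)+2\lambda(\theta_0)\log_+\big(\omega\kappa nS(\theta_0)\big)+\frac{\|\theta_0\|^2}{2s^2}+1\Big\}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:free} is a finite-sample counterpart of the upper bound in Watanabe's free energy formula. It assumes neither independence nor realizability, and $\theta_0$ need not be a critical point of the loss. For the logistic loss with $\omega=1$, the quantity $F_n$ is the cumulative log loss of sequential Bayesian prediction. The theorem then bounds the regret against every real network on every sequence.

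For models that are polynomial in $\theta$, the empirical RLCT is almost surely at most the population RLCT, simultaneously for all $\theta_0$. Indeed, the model spans a finite-dimensional space, on which the empirical seminorm is almost surely bounded by a multiple of the population seminorm.
\end{remark}

\begin{theorem}[PAC-Bayes oracle inequality]\label{thm:risk}
Suppose Assumption~\ref{as:bern} holds. Let $\varphi=\gamma$, $\mu=\mathbb P_X$ and $\omega\le\bar\omega$. For every $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\int R\,d\Pi_n\le\inf_{\theta_0\in\R^d}\Big\{3\kappa\|f_{\theta_0}-f^\star\|_\mu^2+\frac2{\omega n}\Big[\pen\big(\theta_0,\tfrac32\omega\kappa n\big)+2\log\frac2\delta\Big]\Big\}.
\]
\end{theorem}

The approximation term matters, because an arbitrarily small perturbation of the target can raise its RLCT sharply. The theorem only requires the target to be close to a function of small RLCT.

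We now turn to real weights. The next result shows that the imaginary part cannot simply be dropped.

\begin{theorem}[Real Gaussian priors can fail]\label{thm:fail}
Consider the model $f_\theta(x)=v+\sum_{j=1}^dw_j^2$, with the $d+1$ parameters $\theta=(v,w)$. Use the squared loss with $B_0=1$, and let $Y=-1+\varepsilon$, where $\varepsilon$ is independent centered noise with $|\varepsilon|\le1$. The true parameter $\theta^\star=(-1,0)$ has $\lambda(\theta^\star)=1/2$.
\begin{enumerate}
\item[(a)] For the real Gaussian prior with any $s>0$, we have $\int R\,d\Pi_n\ge1/8$ whenever $\sqrt d\ge18\omega n+3$.
\item[(b)] For the complex Gaussian prior with $s=1$ and $\omega\le\bar\omega$, with probability at least $1-\delta$,
\[
\int R\,d\Pi_n\le\frac2{\omega n}\Big[\log(nd)+2+2\log\frac2\delta\Big].
\]
\end{enumerate}
\end{theorem}

Thus the remainder in an RLCT bound for real Gaussian priors cannot in general be logarithmic in $d$. The obstruction in this example is the positivity of a real sum of squares, and it is absent from factorization models. Call a model \emph{$k$-affine} if $\theta$ splits into $k$ blocks such that $f_\theta(x)$ is affine in each block when the others are fixed.

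\begin{theorem}[Real Gaussian priors in factorization models]\label{thm:affine}
Suppose the model is $k$-affine, and put $q=2^k-1$. Then Theorems~\ref{thm:integral}, \ref{thm:free} and~\ref{thm:risk} hold for the real Gaussian prior $\gamma_\R$, with $\pen$ replaced by
\begin{align*}
\pen_\R(\theta_0,t)&=\Phi\big(2q\lambda(\theta_0),\,qtS(\theta_0)\big)+\frac{\|\theta_0\|^2}{2s^2}\\
&\le2q\lambda(\theta_0)\log_+\big(qtS(\theta_0)\big)+\frac{\|\theta_0\|^2}{2s^2}+1 .
\end{align*}
If the model is linear in each block and $\theta_0=0$, then $q$ can be replaced by $1$.
\end{theorem}

For arbitrary entire models, Theorem~\ref{thm:integral} still has two consequences for the real parameter space.

\begin{theorem}[Real parameters in general models]\label{thm:real}
Suppose the model is entire, and fix $\mu$.
\begin{enumerate}
\item[(a)] Every nonempty compact $\Theta\subset\R^d$ carries a prior $\varphi$ such that, simultaneously for all $\theta_0\in\Theta$ and $t>0$,
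\[
-\log\int_\Theta e^{-t\|f_\theta-f_{\theta_0}\|_\mu^2}\varphi(d\theta)\le\pen(\theta_0,4t).
\]
\item[(b)] Let $\bar S=\sup_{\|\theta_0\|\le s}S(\theta_0)$ and $\mathcal F_\Lambda=\{f_\theta:\theta\in\R^d,\ \|\theta\|\le s,\ \lambda(\theta)\le\Lambda\}$. For all $\Lambda\ge0$ and $\varepsilon>0$, the covering number of this class satisfies
\[
\log\mathcal N(\varepsilon,\mathcal F_\Lambda,\|\cdot\|_\mu)\le3+4\Lambda\log_+\big(8\bar S/\varepsilon^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The prior in (a) depends on the model and on $\mu$, but not on the target or on $n$. By Lemma~\ref{lem:pac}, for $\mu=\mathbb P_X$ its Gibbs posterior has risk at most
\[
\frac2{\omega n}\Big[\pen(\theta^\star,6\omega\kappa n)+2\log\frac2\delta\Big]
\]
with probability at least $1-\delta$, whenever $f^\star=f_{\theta^\star}$ with $\theta^\star\in\Theta$. In contrast to the local covering bound of \citet{muta2026}, part (b) holds at every radius and covers all parameters of small RLCT in the ball at once.
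\end{remark}

\section{Applications to Concrete Examples}

We apply the results to matrix completion with real weights and to neural networks with complex weights.

\subsection{Matrix completion}

Let $M^\star\in\R^{d_1\times d_2}$ have rank $r$ and entries in $[-1,1]$. We observe $n$ uniformly sampled entries with independent sub-Gaussian noise. We fit $UV$ under the squared loss, where $U\in\R^{d_1\times H}$, $V\in\R^{H\times d_2}$ and $r\le H\le\min\{d_1,d_2\}$. The RLCT of this model \citep{aoyagi2005,wang2026} is
\begin{equation}\label{eq:AW}
\lambda=\frac12\min_{j\in\{0,\dots,H-r\}}\big\{r(d_1+d_2-r)+j(d_1-r)+(H-r-j)(d_2-r-j)\big\}.
\end{equation}

\begin{theorem}[Matrix completion]\label{thm:matrix}
Give the entries of $U$ and $V$ independent real $N(0,1)$ priors, and let $M_\theta$ be $UV$ clipped entrywise to $[-1,1]$. For $\omega\le\bar\omega$ and every $n$, with probability at least $1-\delta$,
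\[
\frac1{d_1d_2}\int\|M_\theta-M^\star\|_F^2\,\Pi_n(d\theta)\le\frac2{\omega n}\Big[6\lambda\log\big(n(d_1+d_2)\big)+2\lambda+1+2\log\frac2\delta\Big].
\]
\end{theorem}

\begin{remark}
Theorem~6 of \citet{wang2026}, stated for compactly supported priors, has a smaller coefficient of $\log n$. Its remainder is of order $H^2(d_1+d_2)\log(d_1d_2)$, plus terms depending on the prior and on a normal form of $M^\star$. To compare the two bounds, take $r=1$, $H=d_2$ and $d_1=d_2^2$. The numbers of parameters and of entries are both of order $d_2^3$, while $\lambda\asymp d_2^2$. Their bound needs $n\gg d_2^4$, and Theorem~\ref{thm:matrix} needs $n\gg d_2^2\log d_2$.

Priors designed to select the rank attain $r(d_1+d_2)/n$ up to logarithms \citep{mai2015}. Theorem~\ref{thm:matrix} instead describes the plain Gaussian prior. Theorem~\ref{thm:affine} applies in the same way to CP, Tucker and tensor-train models and to deep linear networks.
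\end{remark}

\subsection{Regression and classification using neural networks}

Consider first an entire model with polynomial growth:
\begin{equation}\label{eq:growth}
|f_\theta(x)|\le M(1+\|\theta\|)^N\qquad\text{for all }\theta\in\C^d,\ x\in\mathcal X,
\end{equation}
where $N\ge1$ is an integer. A network with $K$ affine layers, activation $z\mapsto z^p$ and inputs in the unit ball satisfies \eqref{eq:growth} with $N=1+p+\dots+p^{K-1}$ and $M=2^N$, whatever its widths. This follows by iterating $1+\|x^{(l)}\|\le\big((1+\|\theta\|)(1+\|x^{(l-1)}\|)\big)^p$ for the hidden layers $x^{(l)}$.

Consider also the network $f_\theta(x)=\sum_{j\le H}a_j\tanh(w_j^\top x)$ on the unit ball of $\R^m$, which is analytic but not entire.

\begin{theorem}[Neural network risk bounds]\label{thm:net}
In the setting of Theorem~\ref{thm:risk}, each of the following holds with probability at least $1-\delta$.
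\begin{enumerate}
\item[(a)] Under \eqref{eq:growth} with $s\ge1$, for all real $\theta_0$ with $\|\theta_0\|\le s$,
\begin{align*}
\int R\,d\Pi_n\le{}&3\kappa\|f_{\theta_0}-f^\star\|_\mu^2\\
&+\frac4{\omega n}\Big[\lambda(\theta_0)\Big(\log_+(2\omega\kappa M^2n)+N\log\big(8s^2(d+N)\big)\Big)+\log\frac{2e}\delta\Big].
\end{align*}
\item[(b)] For the tanh network with $s^{-2}=7(m+\log2H)$, for all real $\theta_0$,
\begin{align*}
\int R\,d\Pi_n\le{}&3\kappa\|f_{\theta_0}-f^\star\|_\mu^2+\frac4{\omega n}\Big[\lambda(\theta_0)\log_+\big(2\omega\kappa nH^2(1+\|\theta_0\|^2)\big)\\
&\hspace{9em}+2(m+\log2H)\|\theta_0\|^2+\log\frac{2e}\delta\Big].
\end{align*}
\end{enumerate}
\end{theorem}

For polynomial networks of fixed depth and a realizable target whose parameter norm is polynomially bounded, part (a) gives the rate $\lambda\log(nd)/n$. By Remark~\ref{rem:c}, $2\lambda$ may also be replaced by the dimension of the space of polynomials of degree at most $p^{K-1}$ in the input. That dimension does not depend on the widths, so the bound can tend to zero while $d$ grows faster than every power of $n$.

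\begin{remark}
ReLU networks are not covered, and the analogous bound fails for them. Let $f_\theta(x)=H^{-1/2}\sum_ja_j\max\{w_j^\top x+b_j,0\}$ with a standard real Gaussian prior, and let $\mu$ be uniform on the coordinate vectors of $\R^m$. Then $\|f_\theta\|_\mu$ vanishes on an open cone of parameters, so $\lambda(0)=0$. Also $\E\|f_\theta\|_\mu^2=1$. As $H\to\infty$, the $m$ outputs converge in law to a centered Gaussian vector with covariance at least $v_0I_m$. Here $v_0=\E\operatorname{Var}(\max\{w+b,0\}\mid b)>0$ for independent standard normal $w,b$. Hence the limit of $-\log\E\exp\{-m\|f_\theta\|_\mu^2\}$ is at least $\frac m2\log(1+2v_0)$, which is unbounded in $m$.
\end{remark}

\section{Discussion}

Under a complex Gaussian prior, the RLCT bounds the free energy at every sample size, and the size of an entire model enters only through $\log S$. Under a real Gaussian prior this can fail, but it remains true for factorization models up to a constant factor.

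Several questions remain. Our bounds do not recover the multiplicity term, and their leading coefficient is larger than the $\lambda$ of the asymptotic theory. We do not know whether the factor $2^k-1$ in Theorem~\ref{thm:affine} can be made polynomial in $k$. Nor do we know which nonlinear network architectures admit such a bound with real Gaussian weights. Finally, the results are statistical and do not address the cost of sampling from the posterior.

\appendix

\section{Thresholds, Resolution of Singularities and Bergman Kernels}\label{app:A}

This appendix states the facts from complex geometry that the proofs use.

\subsection{The complex threshold}

Let $\Delta$ be a holomorphic map from a neighborhood of $0\in\C^d$ to a complex Hilbert space $E$, with $\Delta(0)=0$. Let $I(\Delta)$ be the ideal of holomorphic germs at $0$ generated by the components $\langle\Delta,e\rangle$, $e\in E$. The ring of germs is Noetherian, so finitely many components $\Delta_1,\dots,\Delta_l$ generate $I(\Delta)$. The complex log canonical threshold is
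\[
c(\Delta)=\sup\Big\{a>0:\ \Big(\sum_j|\Delta_j|^2\Big)^{-a}\text{ is integrable near }0\text{ in }\C^d\Big\}.
\]
It depends only on the ideal, and it is $0$ for the zero ideal. We use three facts, which are Proposition~1.7, Proposition~2.2 and Theorem~2.9 of \citet{demailly2001}. The first rests on Hironaka's theorem.

\begin{itemize}
\item[(F1)] \emph{Resolution.} Suppose $I(\Delta)\ne0$. There is a holomorphic map $\pi$, defined near $0\in\C^d$ and injective off a null set, with $\pi(0)=0$ and the following properties. The germs $\Delta_j\circ\pi$ generate a monomial ideal $(w^\alpha)$. The Jacobian $\det\pi'(w)$ is a monomial $w^\beta$ times a nonvanishing function. Finally, $c(\Delta)=(\beta_1+1)/\alpha_1$. This map is a chart of a log resolution, centered at a point above $0$ on a divisor that attains the threshold.
\item[(F2)] \emph{Restriction.} Restricting an ideal to a linear subspace does not increase its threshold.
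\item[(F3)] \emph{Subadditivity.} The threshold of a sum of ideals is at most the sum of their thresholds.
\end{itemize}

An ideal generated by one germ vanishing at $0$ has threshold at most $1$. By (F3), $c(\Delta)$ is therefore at most the dimension of the span of the values of $\Delta$, as stated in Remark~\ref{rem:c}.

Under Assumption~\ref{as:model}, the map $\theta\mapsto f_\theta\in L^2(\mu)$ is locally bounded, and it is weakly holomorphic by the theorems of Morera and Fubini. It is therefore holomorphic. The following comparison is known \citep[see][]{saito2007}, and we include a proof for our setting.

\begin{lemma}\label{lem:compare}
Let $\theta_0\in\R^d$ and $\Delta(u)=f_{\theta_0+u}-f_{\theta_0}\in L^2(\mu)$. Then $c(\Delta)\le2\lambda(\theta_0)$.
\end{lemma}

\begin{proof}
We may assume $I(\Delta)\ne0$. Choose generators $\Delta_j=\langle\Delta,e_j\rangle_\mu$ with real $e_j$, so that they are real on $\R^d$. Put $Q=\sum_j\Delta_j^2$ on $\R^d$, and let $\lambda'$ be the supremum of all $a$ for which $Q^{-a}$ is integrable near $0$. Since $Q\le C\|\Delta\|_\mu^2$, we have $\lambda'\le\lambda(\theta_0)$.

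Real resolution of singularities \citep[Theorem~2.3]{watanabe2009} gives finitely many charts that cover the fiber above $0$ and are centered at points of that fiber. In each chart, $Q\circ\pi$ and $\det\pi'$ are nonvanishing multiples of monomials $w^{2\alpha}$ and $w^\beta$. The number $\lambda'$ is the smallest of the ratios $(\beta_j+1)/(2\alpha_j)$. Fix a chart in which $\lambda'=(\beta_1+1)/(2\alpha_1)$.

For real $w$ we have $|\Delta_j(\pi(w))|\le C|w_1|^{\alpha_1}$, so the power series of $\Delta_j\circ\pi$ is divisible by $w_1^{\alpha_1}$. Extend $\pi$ holomorphically to a neighborhood of the closure of a small open polydisc $P$. On $P$,
\[
\sum_j|\Delta_j\circ\pi|^2\le C|w_1|^{2\alpha_1},\qquad|\det\pi'|\ge C^{-1}|w^\beta| .
\]
On $P_0=\{w\in P:w^\beta\ne0\}$, the map $\pi$ is locally invertible, so its fibers are discrete. On a bounded semianalytic set, the fibers of a map that is analytic near the closure have a uniformly bounded number of connected components \citep[Theorem~3.14]{bierstone1988}. Hence each fiber in $P_0$ has at most $N_0<\infty$ points. The area formula gives
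\[
N_0\int_{\pi(P)}\Big(\sum_j|\Delta_j|^2\Big)^{-a}\ \ge\ C_a^{-1}\int_P|w_1|^{-2a\alpha_1}|w^\beta|^2\,dw .
\]
The right side is infinite for $a\ge(\beta_1+1)/\alpha_1=2\lambda'$. Since $P$ can be arbitrarily small, $c(\Delta)\le2\lambda'$.
\end{proof}

\subsection{Variation of Bergman kernels}

For a domain $\B\subset\C^d$ and a weight $\phi$, the Bergman kernel on the diagonal is
\[
K_\phi(z)=\sup\Big\{|g(z)|^2:\ g\text{ holomorphic on }\B,\ \int_\B|g|^2e^{-\phi}\le1\Big\}.
\]
We use the following special case of Theorem~1.1 of \citet{berndtsson2006}. Convex domains are pseudoconvex, so it applies to the sets $\B$ of Section~\ref{sec:main}.

\begin{theorem}[Berndtsson]\label{thm:bo}
Let $\B\subset\C^d$ be a pseudoconvex domain and let $\phi(\tau,u)$ be plurisubharmonic on $\C\times\B$. For each $z\in\B$, the function $\tau\mapsto\log K_{\phi(\tau,\cdot)}(z)$ is subharmonic or identically $-\infty$.
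\end{theorem}

\section{Proofs of the Main Results}

\subsection{An auxiliary proposition for Theorem~\ref{thm:integral}}

\begin{proposition}\label{prop:key}
Let $\B\subset\C^d$ be nonempty, open, convex and invariant under multiplication by unit complex numbers. Let $\gamma_\B$ be $\gamma$ conditioned on $\B$. Let $\Delta:\B\to E$ be holomorphic, with $\Delta(0)=0$ and $S=\int\|\Delta\|^2d\gamma_\B<\infty$. For every $t>0$ and every holomorphic $g:\B\to\C$ with $g(0)=1$,
\[
\int|g|^2e^{-t\|\Delta\|^2}d\gamma_\B\ge\exp\big\{-\Phi(c(\Delta),tS)\big\}.
\]
\end{proposition}

\begin{proof}
Write $c=c(\Delta)$. For $\tau\in\R$, define
\[
\psi(\tau)=-\log\inf\Big\{\int|g|^2\exp\{-e^\tau\|\Delta\|^2\}\,d\gamma_\B:\ g\text{ holomorphic on }\B,\ g(0)=1\Big\}.
\]
The choice $g=1$ shows that $\psi\ge0$. We must prove that $\psi(\log t)\le\Phi(c,tS)$.

\paragraph{Step 1: $\psi(\log t)\le tS$ for every $t>0$.}
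Let $g$ be admissible, with a finite integral. The inequality
\[
\log_+|g|^2\le|g|^2e^{-t\|\Delta\|^2}+t\|\Delta\|^2
\]
shows that $\log_+|g|^2$ is integrable. For $u\in\B$, the disc $\{\zeta u:|\zeta|\le1\}$ lies in $\B$. Subharmonicity of $\zeta\mapsto\log|g(\zeta u)|^2$ gives
\[
\frac1{2\pi}\int_0^{2\pi}\log|g(e^{i\eta}u)|^2\,d\eta\ge\log|g(0)|^2=0 .
\]
The measure $\gamma_\B$ is invariant under $u\mapsto e^{i\eta}u$, so $\int\log|g|^2d\gamma_\B\ge0$. By Jensen's inequality,
\[
\log\int|g|^2e^{-t\|\Delta\|^2}d\gamma_\B\ge\int\log|g|^2d\gamma_\B-tS\ge-tS .
\]
In particular, $\psi$ is finite. If $I(\Delta)=0$, then $\Delta$ vanishes on $\B$ and the proposition follows. Assume from now on that $I(\Delta)\ne0$.

\paragraph{Step 2: $\psi$ is convex.}
The function
\[
\phi(\tau,u)=\frac{\|u\|^2}{2s^2}+\|e^{\tau/2}\Delta(u)\|^2
\]
is the squared norm of a holomorphic map on $\C\times\B$, and is therefore plurisubharmonic. The functions $\log K_{\phi(\tau,\cdot)}(0)$ and $\psi(\Re\tau)$ differ by a constant, which comes from normalizing $\gamma_\B$. By Theorem~\ref{thm:bo}, $\psi(\Re\tau)$ is subharmonic. A subharmonic function that depends only on $\Re\tau$ is a convex function of $\Re\tau$.

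\paragraph{Step 3: $\psi(\tau)\le c\tau+C$ for $\tau\ge0$.}
In this step, constants may depend on $\Delta$, $d$, $s$ and $\B$, but not on $g$ or $\tau$. Take the chart $\pi$ of (F1). Every component of $\Delta\circ\pi$ has a germ divisible by $w_1^{\alpha_1}$. Hence all $E$-valued Taylor coefficients of $\Delta\circ\pi$ of degree less than $\alpha_1$ in $w_1$ vanish. On a small closed polydisc $P$ with $\pi(P)\subset\B$, we therefore have $\|\Delta(\pi(w))\|^2\le C_1|w_1|^{2\alpha_1}$.

The density of $\gamma_\B$ is bounded below on $\pi(P)$, and $\pi$ is injective off a null set. For admissible $g$ and $t\ge1$, a change of variables gives
\begin{align*}
\int|g|^2e^{-t\|\Delta\|^2}d\gamma_\B
&\ge C_2^{-1}\int_P|g(\pi(w))|^2\,e^{-C_1t|w_1|^{2\alpha_1}}|w^\beta|^2\,dw\\
&\ge C_2^{-1}\int_Pe^{-C_1t|w_1|^{2\alpha_1}}|w^\beta|^2\,dw\\
&\ge C_3^{-1}t^{-(\beta_1+1)/\alpha_1}=C_3^{-1}t^{-c}.
\end{align*}
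For the second inequality, note that the weight depends only on $|w_1|,\dots,|w_d|$. By Parseval's identity, the mean of $|g\circ\pi|^2$ over each torus is at least $|g(\pi(0))|^2=1$. For the third, restrict the integral to $|w_1|\le\rho\,t^{-1/(2\alpha_1)}$, where $\rho$ is the radius of $P$.

\paragraph{Step 4: removing the constants.}
For $\tau_0<\tau<T$ with $T>0$, Steps 2 and 3 give
\[
\frac{\psi(\tau)-\psi(\tau_0)}{\tau-\tau_0}\le\frac{\psi(T)-\psi(\tau_0)}{T-\tau_0}\le\frac{cT+C}{T-\tau_0}.
\]
Letting $T\to\infty$ yields $\psi(\tau)\le\psi(\tau_0)+c(\tau-\tau_0)$. Take $\tau=\log t$ and $\tau_0=\log(vt)$ with $0<v\le1$. By Step 1,
\[
\psi(\log t)\le vtS+c\log(1/v).
\]
Taking the infimum over $v$ proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:integral}}

We may assume $S(\theta_0)<\infty$. For $u\in\B$, put $\Delta(u)=f_{\theta_0+u}-f_{\theta_0}$ and
\[
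g(u)=\exp\Big\{-\frac12\langle\Delta(u),a\rangle_\mu-\frac{\theta_0^\top u}{2s^2}\Big\}.
\]
This function is holomorphic and $g(0)=1$. Restrict the integral in \eqref{eq:integral} to $\theta_0+\B$, and use $\|\theta_0+u\|^2=\|\theta_0\|^2+2\Re(\theta_0^\top u)+\|u\|^2$. The integral is then at least
\[
e^{-\|\theta_0\|^2/(2s^2)}\,\gamma(\B)\int|g|^2e^{-t\|\Delta\|_\mu^2}d\gamma_\B .
\]
Proposition~\ref{prop:key}, Lemma~\ref{lem:compare} and the monotonicity of $\Phi$ give the result. \qed

\subsection{Proofs of Lemma~\ref{lem:pac} and Theorems~\ref{thm:free} and~\ref{thm:risk}}

\begin{proof}[Proof of Lemma~\ref{lem:pac}]
Let $D(\theta)$ be the sum of the $n$ excess losses of $h_\theta$. Independence and Assumption~\ref{as:bern} give, for every $\theta$,
\[
\E e^{\frac12\omega nR-\omega D}\le1,\qquad\E e^{\omega D-\frac32\omega nR}\le1 .
\]
Put $Z=\int e^{-\omega D}d\varphi$ and $\bar Z=\int e^{-\frac32\omega nR}d\varphi$. The first inequality shows that $Z\int e^{\frac12\omega nR}d\Pi_n$ has mean at most one. By the inequalities of Markov and Jensen, with probability at least $1-\delta/2$,
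\[
\tfrac12\omega n\int R\,d\Pi_n\le-\log Z+\log(2/\delta).
\]
Next let $d\rho=\bar Z^{-1}e^{-\frac32\omega nR}d\varphi$. Convexity of $x\mapsto1/x$ gives
\[
\frac{\bar Z}Z=\Big(\int e^{\frac32\omega nR-\omega D}d\rho\Big)^{-1}\le\int e^{\omega D-\frac32\omega nR}d\rho ,
\]
and the right side has mean at most one. Thus $-\log Z\le-\log\bar Z+\log(2/\delta)$ with probability at least $1-\delta/2$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Fix the data and $\theta_0$. The linear functional
\[
h\mapsto\omega\sum_i\partial_a\ell(f_{\theta_0}(X_i),Y_i)\,h(X_i)
\]
equals $\langle h,a\rangle_\mu$ for some real $a\in L^2(\mu)$. The condition on the loss and the inequality $|\Re z|\le|z|$ give
\[
\omega nR_n(\theta)\le\omega nR_n(\theta_0)+\Re\langle f_\theta-f_{\theta_0},a\rangle_\mu+\omega\kappa n\|f_\theta-f_{\theta_0}\|_\mu^2 .
\]
Apply \eqref{eq:integral} with $t=\omega\kappa n$. The second statement follows from \eqref{eq:Phi}.
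\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Taking the real part and clipping can only decrease the pointwise distance to $f^\star$. Hence
\[
\frac{R(\theta)}\kappa\le\|f_{\theta_0}-f^\star\|_\mu^2+2\Re\langle f_\theta-f_{\theta_0},f_{\theta_0}-f^\star\rangle_\mu+\|f_\theta-f_{\theta_0}\|_\mu^2 .
\]
Apply \eqref{eq:integral} with $t=\frac32\omega\kappa n$ and $a=2t(f_{\theta_0}-f^\star)$. This gives
\[
-\log\int e^{-\frac32\omega nR}d\gamma\le t\|f_{\theta_0}-f^\star\|_\mu^2+\pen(\theta_0,t)
\]
for every $\theta_0$. Substitute this deterministic bound into Lemma~\ref{lem:pac}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

The scalar function $f_\theta$ has a nonzero gradient at $\theta^\star$, so $\lambda(\theta^\star)=1/2$. Markov's inequality gives
\[
\gamma_\R(f_\theta\le-\tfrac12)\le\E e^{-(f_\theta+1/2)/s}=\exp\Big\{\frac12-\frac1{2s}-\frac d2\log(1+2s)\Big\}.
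\]
If $s\le d^{-1/2}$, then $1/(2s)\ge\sqrt d/2$. Otherwise $\frac d2\log(1+2s)\ge\sqrt d/2$, because $\log(1+2x)\ge x$ on $[0,1]$. The probability is therefore at most $e^{(1-\sqrt d)/2}$ for every $s$.

All losses lie in $[0,9]$, so $d\Pi_n/d\gamma_\R\le e^{9\omega n}$. When $\sqrt d\ge18\omega n+3$, it follows that $\Pi_n(f_\theta\le-\frac12)\le e^{-1}$. On the complementary event, $R(\theta)\ge1/4$. Since $(1-e^{-1})/4>1/8$, this proves (a).

For (b), a complex Gaussian coordinate with $s=1$ has $\E|u|^2=2$, $\E u^2=0$ and $\E|u|^4=8$. Thus $S(\theta^\star)=2+8d\le10d$. Since $\omega\le1/L\le1/32$, we have $\frac32\omega nS(\theta^\star)\le nd$. By \eqref{eq:Phi}, the penalty is at most $\log(nd)+3/2$, and Theorem~\ref{thm:risk} applies. \qed

\subsection{Proof of Theorem~\ref{thm:affine}}

The proofs of Theorems~\ref{thm:free} and~\ref{thm:risk} use the prior only through \eqref{eq:integral}. It is therefore enough to prove \eqref{eq:integral} with $\gamma_\R$ and $\pen_\R$.

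Write $u=(u_1,\dots,u_k)$ in blocks and expand
\[
\Delta(u)=f_{\theta_0+u}-f_{\theta_0}=\sum_{\emptyset\ne J\subset\{1,\dots,k\}}\Delta_J(u),
\]
where $\Delta_J$ is linear in $u_j$ for $j\in J$ and does not depend on the other blocks. Let $G=(\Delta_J)_J$, which takes values in $L^2(\mu)^q$. By the Cauchy--Schwarz inequality, $\|\Delta\|_\mu^2\le q\|G\|^2$.

\paragraph{Step 1: removing the linear terms.}
The probability measure $d\nu\propto e^{-qt\|G\|^2}d\gamma_\R$ is invariant under changing the sign of any one block. Hence $\int u\,d\nu=0$ and $\int\Delta\,d\nu=0$. Substituting $\theta=\theta_0+u$ and applying Jensen's inequality to $\nu$, we get
\begin{align*}
&\int e^{-\langle f_\theta-f_{\theta_0},a\rangle_\mu-t\|f_\theta-f_{\theta_0}\|_\mu^2}\gamma_\R(d\theta)\\
&\qquad\ge e^{-\|\theta_0\|^2/(2s^2)}\int e^{-\langle\Delta(u),a\rangle_\mu-\theta_0^\top u/s^2}\,e^{-qt\|G(u)\|^2}\gamma_\R(du)\\
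&\qquad\ge e^{-\|\theta_0\|^2/(2s^2)}\int e^{-qt\|G\|^2}d\gamma_\R .
\end{align*}

\paragraph{Step 2: the real integral dominates the complex one.}
This step is an elementary case of the inequality of \citet{anderson1955}. For products of Gaussian matrices, \citet{tian2026} uses a real--complex comparison in the opposite direction.

Fix arbitrary complex values of all blocks except $u_j=\xi+i\xi'$. Each $\Delta_J$ is then either constant or linear in $u_j$. So $qt\|G\|^2$ is a constant plus a positive semidefinite quadratic form $Q(\xi,\xi')$. We also write $Q$ for the matrix of this form, and $Q_{11}$ for its $\xi$-block. For independent $\xi,\xi'\sim N(0,s^2I)$,
\[
\E e^{-Q(\xi,\xi')}=\det(I+2s^2Q)^{-1/2}\le\det(I+2s^2Q_{11})^{-1/2}=\E e^{-Q(\xi,0)} .
\]
The inequality holds because $I+2s^2Q\succeq I$, so the Schur complement of its first block is also at least $I$. Thus deleting the imaginary part of one block does not decrease the integral. Doing this for $j=1,\dots,k$ in turn gives
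\[
\int e^{-qt\|G\|^2}d\gamma_\R\ge\int e^{-qt\|G\|^2}d\gamma .
\]

\paragraph{Step 3: the threshold of $G$.}
Let $P_J$ set the blocks outside $J$ to zero. Then
\[
\Delta\circ P_J=\sum_{\emptyset\ne J'\subset J}\Delta_{J'},
\qquad
\Delta_J=\sum_{\emptyset\ne J'\subset J}(-1)^{|J\setminus J'|}\,\Delta\circ P_{J'} .
\]
Consequently $I(G)=\sum_{J\ne\emptyset}I(\Delta\circ P_J)$. By Fubini's theorem, $c(\Delta\circ P_J)$ is the threshold of the restriction of $\Delta$ to the range of $P_J$. By (F2), it is at most $c(\Delta)$. Now (F3) and Lemma~\ref{lem:compare} give $c(G)\le q\,c(\Delta)\le2q\lambda(\theta_0)$.

\paragraph{Step 4: conclusion.}
Sign changes of single blocks show that distinct $\Delta_J$ are orthogonal under $\gamma$. Thus $\int\|G\|^2d\gamma=S(\theta_0)$. Proposition~\ref{prop:key}, applied to $G$ with $g=1$ and $\B=\C^d$, gives
\[
-\log\int e^{-qt\|G\|^2}d\gamma\le\Phi\big(2q\lambda(\theta_0),\,qtS(\theta_0)\big).
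\]
Together with Steps 1 and 2, this proves the bound. If the model is linear in each block and $\theta_0=0$, only one $\Delta_J$ can be nonzero. The same argument then applies with $G=\Delta$ and $q=1$, and Step 3 reduces to Lemma~\ref{lem:compare}. \qed

\subsection{Proof of Theorem~\ref{thm:real}}

(a) The function $(\vartheta,\theta)\mapsto\|f_\vartheta-f_\theta\|_\mu$ is continuous on $\Theta\times\C^d$, and $\Theta$ is compact. There is therefore a Borel map $T:\C^d\to\Theta$ such that $T(\theta)$ minimizes this function over $\vartheta$. For every $\theta_0\in\Theta$,
\[
\|f_{T(\theta)}-f_{\theta_0}\|_\mu\le\|f_{T(\theta)}-f_\theta\|_\mu+\|f_\theta-f_{\theta_0}\|_\mu\le2\|f_\theta-f_{\theta_0}\|_\mu .
\]
Let $\varphi$ be the image of $\gamma$ under $T$, and apply Theorem~\ref{thm:integral} with $a=0$ and with $4t$ in place of $t$.

(b) We may assume $\bar S<\infty$. Let $f_1,\dots,f_P\in\mathcal F_\Lambda$, with $P\ge2$, have pairwise distances greater than $\varepsilon$. Put $t=4\varepsilon^{-2}\log P$. Any $f_\theta$ is within $\varepsilon/2$ of at most one $f_j$, so
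\[
\sum_{j=1}^Pe^{-t\|f_\theta-f_j\|_\mu^2}\le1+Pe^{-t\varepsilon^2/4}=2 .
\]
Integrate against $\gamma$ and apply Theorem~\ref{thm:integral} to each term. Taking $v=\min\{1,\varepsilon^2/(8\bar S)\}$ in \eqref{eq:Phi}, we obtain
\begin{align*}
\log P&\le\log2+\tfrac12+\Phi(2\Lambda,t\bar S)\\
&\le\log2+\tfrac12+\tfrac12\log P+2\Lambda\log_+(8\bar S/\varepsilon^2).
\end{align*}
Hence $\log P\le3+4\Lambda\log_+(8\bar S/\varepsilon^2)$. A maximal separated set is an $\varepsilon$-cover, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}

Let $\theta^\star=(U^\star,V^\star)$ be the balanced factorization obtained from the singular value decomposition of $M^\star$, padded with zeros. Then $\|U^\star\|_F^2=\|V^\star\|_F^2=\|M^\star\|_*$, the nuclear norm.

We first show that $\theta^\star$ attains the minimum local RLCT, so that $\lambda(\theta^\star)=\lambda$. For invertible $A$, the linear map $(U,V)\mapsto(UA^{-1},AV)$ preserves the product $UV$, and hence the local RLCT. Given a factorization $UV=M^\star$, write $\R^H=E_1\oplus E_2\oplus E_3$, where
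\[
E_2=\operatorname{im}V\cap\ker U,\qquad E_1\oplus E_2=\operatorname{im}V .
\]
Then $\dim E_1=r$. In these coordinates, $U=(U_1,0,U_3)$ and $V$ has row blocks $(V_1,V_2,0)$. Take $A=\operatorname{diag}(I,\eta I,\eta^{-1}I)$ and let $\eta\to0$. The factorization converges to the rank-$r$ factorization $U_1V_1$ padded with zeros, which lies in the orbit of $\theta^\star$. Every neighborhood of this limit contains a point in the orbit of $(U,V)$. The definition of the local RLCT therefore gives $\lambda(\theta^\star)\le\lambda(U,V)$.

Next, using $r\le(d_1+d_2)/2$ and \eqref{eq:AW},
\[
\frac{\|\theta^\star\|^2}2=\|M^\star\|_*\le\sqrt{rd_1d_2}\le\frac{r(d_1+d_2)}2\le r(d_1+d_2-r)\le2\lambda .
\]
A perturbation $(u,v)$ changes the product by $uV^\star+U^\star v+uv$. Under $\gamma$, these three terms are orthogonal, and each entry of $u$ and $v$ has second absolute moment $2$. Since $\|M^\star\|_*\le d_1d_2$,
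\[
S(\theta^\star)=\frac{2(d_1+d_2)\|M^\star\|_*}{d_1d_2}+4H\le4(d_1+d_2).
\]
The model is $2$-affine, so $q=3$. With $t=\frac32\omega n$ and $\omega\le1/32$, we have $qtS(\theta^\star)\le n(d_1+d_2)$. Thus
\[
\pen_\R(\theta^\star,t)\le6\lambda\log\big(n(d_1+d_2)\big)+2\lambda+1,
\]
and Theorem~\ref{thm:affine} gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:net}}

Let $u\sim\gamma_\B$. Averaging over circles gives $\E f_{\theta_0+u}(x)=f_{\theta_0}(x)$ whenever the expectation exists, as it does in both examples. Hence $S(\theta_0)\le\E\|f_{\theta_0+u}\|_\mu^2$.

(a) The variable $\|u\|^2/(2s^2)$ has the Gamma$(d,1)$ distribution, so $\E\|u\|^{2N}\le(2s^2(d+N))^N$. Also $1+\|\theta_0\|\le2s\le s\sqrt{2(d+N)}$. Minkowski's inequality and \eqref{eq:growth} give $S(\theta_0)\le M^2(8s^2(d+N))^N$. By \eqref{eq:Phi},
\[
\pen(\theta_0,t)\le2\lambda(\theta_0)\Big(\log_+(tM^2)+N\log\big(8s^2(d+N)\big)\Big)+\frac32 .
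\]
Now apply Theorem~\ref{thm:risk}.

(b) We have $|\tanh z|\le1$ when $|\operatorname{Im}z|\le\pi/4$. So Assumption~\ref{as:model} holds with
\[
\Omega=\{\theta:\|\operatorname{Im}w_j\|<\pi/4\text{ for all }j\}.
\]
Let $\B$ be the set of perturbations that change each $w_j$ by less than $\pi/4$ in norm, with no constraint on the $a_j$. A Gamma$(m,1)$ variable exceeds $y$ with probability at most $2^me^{-y/2}$. Here $y=\pi^2/(32s^2)\ge2(m+\log2H)$, so a union bound over the neurons gives $\gamma(\B)\ge1/2$.

On $\Omega$, we have $|f_\theta(x)|^2\le H\sum_j|a_j|^2$. Therefore
\[
S(\theta_0)\le H(\|\theta_0\|^2+2s^2H)\le H^2(1+\|\theta_0\|^2).
\]
It follows that
\[
\pen(\theta_0,t)\le2\lambda(\theta_0)\log_+\big(tH^2(1+\|\theta_0\|^2)\big)+4(m+\log2H)\|\theta_0\|^2+2 ,
\]
and Theorem~\ref{thm:risk} completes the proof. \qed

\end{document}
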